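\documentclass{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\PROX}{\mathsf{FFNN}_{\mathrm{prox}}}
\newcommand{\RES}{\mathsf{FFNN}_{\mathrm{res}}}
\newcommand{\MON}{\mathsf{FFNN}_{\mathrm{mon}}}
\newcommand{\FFGN}{\mathsf{FFGN}}
\newcommand{\SGN}{\mathsf{SGN}}
\newcommand{\VAR}{\mathsf{SGN}_{\mathrm{var}}}
\newcommand{\SFFN}{\mathsf{SFFN}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\title{Equivalence of Graph, Sheaf, and Resolvent Networks\\ via Energy Rescaling: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

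\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Pasechnyuk-Vilensky and Tak\'a\v{c} that resolvent, graph-stationary, supra-graph, and sheaf networks represent the same maps. A large multiple of a strongly convex energy can be written as any prescribed quadratic form plus a strongly convex potential. This identity converts each type of layer into each other type without changing depth, width, or hidden states. It needs no lift, gauge transformation, or Lagrange multiplier, and it avoids a decoupling step of the original proof that fails in the presence of holonomy. A second short argument shows that, for unrestricted potentials, the common class consists of all Lipschitz maps. The equivalence therefore extends to resolvents of arbitrary maximal monotone operators and to the variational form of the supra-graph system.
\end{abstract}

\section{Introduction}

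An implicit layer outputs the solution of a stationary equation, and that equation may come from a monotone operator, a weighted graph, or a sheaf with a unitary connection. The central chain of results in the paper of Pasechnyuk-Vilensky and Tak\'a\v{c} \cite{PT} ends with its Theorem~10, which says that this choice does not affect the represented maps:
\begin{equation}\label{eq:main}
\HH(\PROX)\subseteq\HH(\RES)=\HH(\FFGN)=\HH(\SGN)=\HH(\SFFN).
\end{equation}
This result raises two questions. How much of the graph and sheaf structure does a proof need? And which maps make up the common class?

We answer them in order. First, a proof needs none of that structure. Every layer in \eqref{eq:main} minimizes $h(\psi)-\langle u,\psi\rangle$ for a strongly convex $h$, and multiplying both $h$ and $u$ by $t>0$ does not move the minimizer. For any Hermitian $K$,
\[
t\,h(\psi)=\tfrac12\langle\psi,K\psi\rangle+\Big(t\,h(\psi)-\tfrac12\langle\psi,K\psi\rangle\Big),
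\]
and the bracket is strongly convex once $t$ is large. Taking $K$ to be the matrix of the desired architecture converts the layer. The supra-graph system is the list of layer equations and is solved by forward substitution. This is the entire argument for \eqref{eq:main}. Second, every such network is Lipschitz, and every Lipschitz map is represented by one layer with an explicit potential.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.4em]
\item We prove \eqref{eq:main} from one identity. The target graph or sheaf can be prescribed, and the state space is not enlarged.
\item We identify the common class. This also proves \eqref{eq:main} for the variant definitions of $\RES$ and $\SGN$ given in Appendix~D of \cite{PT}.
\end{enumerate}

\paragraph{Relation to prior work.}
The only earlier proof of \eqref{eq:main} that we know is in \cite[Appendix~D]{PT}. It transforms one Laplacian into another through arc sheaves, gauge diagonalization, disjoint graph copies, and Cholesky factors, and it treats the supra-graph through KKT conditions. We use none of its lemmas. Rescaling an objective and moving a quadratic between its terms are standard in proximal calculus \cite{BC,PB}. Forward substitution already appears in \cite{PT}, and Bosca and Ghrist use it in their sheaf model of ReLU networks \cite{BG}.

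The potential in our second argument is a Fitzpatrick function \cite{F}, in Simons's formulation for indefinite quadratic forms \cite{S}. Fitzpatrick functions were applied to Lipschitz extension in \cite{RS,BW}. Azagra, Le Gruyer, and Mudarra \cite{ALM} write any Lipschitz map as a partial gradient of a convex function on a product space. From their formula, Murari, Furuya, and Sch\"onlieb \cite[Proposition~2.2]{MFS} derive, for finite data and up to scaling, the same potential that we use. Proposition~\ref{prop:lift} is thus essentially known, and we give a direct verification. The smooth variant uses the classical mollifier construction from trace theory. Our contribution is the observation that these elementary devices prove and extend \eqref{eq:main}.

\section{Stationary Layers and Standing Assumptions}\label{sec:layers}

We regard $\C^n$ as a Euclidean space with $\langle x,y\rangle=\operatorname{Re}x^\dagger y$. All arguments apply equally to $\R^n$. Convex functions are proper and closed and may take the value $+\infty$. For a Hermitian matrix $K$, put $Q_K(\psi)=\frac12\langle\psi,K\psi\rangle$.

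A function $h$ is $\mu$-strongly convex, where $\mu>0$, if $h-\mu Q_I$ is convex. We use three textbook facts \cite{BC,RW}. A convex $h$ is $\mu$-strongly convex exactly when $\partial h$ is $\mu$-strongly monotone. A strongly convex function has a unique minimizer. For $K\succeq0$ and convex $\Phi$, one has $\partial(Q_K+\Phi)=K+\partial\Phi$.

\begin{Definition}[Stationary layer and layered network]\label{def:layer}
The layer with strongly convex energy $h$ is the map
\[
S_h(u):=\argmin_{\psi}\{h(\psi)-\langle u,\psi\rangle\}=(\partial h)^{-1}(u).
\]
If $h=Q_K+\Phi$ with $K\succeq0$ and $\Phi$ convex, then $S_h=(K+\partial\Phi)^{-1}$, and we call $K$ the \emph{matrix} and $\Phi$ the \emph{potential} of the layer. A layered network of depth $L$ computes
\begin{equation}\label{eq:net}
q_1=x,\qquad \psi^\ell=S_{h_\ell}(B_\ell q_\ell+d_\ell),\qquad q_{\ell+1}=A_\ell\psi^\ell+c_\ell\qquad(1\le\ell\le L)
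\end{equation}
and outputs $q_{L+1}$.
\end{Definition}

\begin{Proposition}[Exchange of the quadratic part]\label{prop:exchange}
Let $h$ be $\mu$-strongly convex on $\C^n$, let $K\succeq0$ be any Hermitian $n\times n$ matrix, and let $t\ge(1+\|K\|)/\mu$. Then $\widetilde\Phi:=th-Q_K$ is $1$-strongly convex, and
\[
S_h(u)=(K+\partial\widetilde\Phi)^{-1}(tu)\qquad\text{for all }u\in\C^n.
\]
\end{Proposition}

\paragraph{Standing assumptions.}
Section~\ref{sec:equiv} uses the following two conventions.
\begin{enumerate}[label=\textbf{S\arabic*},leftmargin=1.1cm]
\item \textbf{Quadratic-plus-convex layers.} Each layer is finite-dimensional and has a strongly convex energy $Q_K+\Phi$. This is the operator condition in Assumption~A5 of \cite{PT}.
\item \textbf{A common family of potentials.} All classes take their potentials from one family $\PP$ of convex functions. If $\Phi\in\PP$, $t>0$, $H$ is Hermitian, and $t\Phi+Q_H$ is convex, then $t\Phi+Q_H\in\PP$.
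\end{enumerate}
Section~\ref{sec:class} specializes to two families, both of which satisfy \textbf{S2}.
\begin{enumerate}[label=\textbf{U\arabic*},leftmargin=1.1cm]
\item \textbf{Unrestricted potentials.} $\PP$ consists of all convex functions.
\item \textbf{Smooth potentials.} $\PP$ consists of all finite convex functions of class $C^{k+1}$, for a fixed $1\le k\le\infty$.
\end{enumerate}
Thus \textbf{S2} adds no hypothesis to those of \cite{PT}. That paper uses arbitrary convex potentials in its encoding results and mentions $C^2$ potentials in one definition, and \textbf{S2} treats both conventions at once. The same convention must apply to every class, since layers with finite $C^2$ potentials are $C^1$ and cannot produce ReLU.

\begin{table}[ht]
\centering\small
\caption{Hypotheses and location of each proof.}
\begin{tabular}{lll}
\toprule
Result & Hypotheses & Proof\\
\midrule
Proposition~\ref{prop:exchange} & strong convexity & Appendix~\ref{app:equiv}\\
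Theorem~\ref{thm:main}, Corollary~\ref{cor:regime} & S1, S2 & Appendix~\ref{app:equiv}\\
Proposition~\ref{prop:lift} & a $1$-Lipschitz map & Appendix~\ref{app:class}\\
Theorem~\ref{thm:lip} & U1 or U2 & Appendix~\ref{app:class}\\
\bottomrule
\end{tabular}
\end{table}

\section{Represented Equivalence of the Architectures}\label{sec:equiv}

Let $\Delta(w)$ denote the Laplacian of an undirected graph with positive weights $w$. A sheaf Laplacian is a matrix $D^\dagger WD$, where $D$ is the coboundary of a cellular sheaf twisted by a unitary connection and $W\succ0$ is the block-diagonal matrix of edge weights. It is positive semidefinite. For scalar stalks, identity restrictions, and the trivial connection, it equals $\Delta(w)$. We need nothing else about sheaves.

\begin{Definition}[The five classes of \cite{PT}]\label{def:classes}
Four classes consist of the networks \eqref{eq:net} with the following layers.
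\begin{enumerate}[leftmargin=1.4em]
\item $\PROX$: $(I+\partial\Phi)^{-1}$. One may also require $\Phi$ to be separable; this does not affect the proof.
\item $\RES$: $(I+M)^{-1}$, where $M=H+\partial\Phi$ is strongly monotone and $H\succeq0$.
\item $\FFGN$: $(\Delta(w)+\partial\Phi)^{-1}$, with $\Phi$ strongly convex.
\item $\SFFN$: $(I+D^\dagger WD+\partial\Phi)^{-1}$, with $\Phi$ strongly convex.
\end{enumerate}
A member of $\SGN$ has the same data as a member of $\FFGN$. Given $q_1=x$, it solves the exact supra-graph system \cite[Definition~3]{PT}
\begin{equation}\label{eq:supra}
\begin{aligned}
0&\in\Delta(w_\ell)\psi^\ell+\partial\Phi_\ell(\psi^\ell)-B_\ell q_\ell-d_\ell&&(1\le\ell\le L),\\
0&=q_{\ell+1}-A_\ell\psi^\ell-c_\ell&&(1\le\ell<L)
\end{aligned}
\end{equation}
in all unknowns simultaneously, and outputs $A_L\psi^L+c_L$. For fixed input and output spaces $\C^{n_0}$ and $\C^m$, the set of maps computed by a class $\mathcal C$ is denoted $\HH(\mathcal C)$.
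\end{Definition}

In \cite{PT}, graph and sheaf layers are written both with and without the summand $I$. Our proof covers either choice, because $K$ is arbitrary in Proposition~\ref{prop:exchange}. We prove equality of sets of maps, which implies equality modulo the map-preserving identifications allowed there.

\begin{Theorem}[Represented equivalence; Theorem~10 of \cite{PT}]\label{thm:main}
Under \textbf{S1} and \textbf{S2},
\[
\HH(\PROX)\subseteq\HH(\RES)=\HH(\FFGN)=\HH(\SGN)=\HH(\SFFN).
\]
Each conversion preserves the depth, the widths, and all hidden states. In each layer, the target graph or sheaf, with its weights and connection, may be any one whose state space has the given width.
\end{Theorem}

The statement in \cite{PT} also assumes stable smooth branches and compact parameter boxes (A1, A4, A5). Our proof does not use these conditions. If they are imposed on the networks, the conversion respects them, as the next corollary shows.

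\begin{Corollary}[Preservation of the admissible regime]\label{cor:regime}
Suppose a layer with matrix $K_0$ and potential $\Phi$ is converted to one with matrix $K$ and potential $\widetilde\Phi$.
\begin{enumerate}[leftmargin=1.4em]
\item The stationary operator $F=K_0+\partial\Phi-u$ is replaced by $tF$. The branch, its dependence on the original parameters, and its exponential stability under $\dot\psi\in-F(\psi)$ are preserved. If $\Phi$ is smooth, the state is also smooth in the new edge weights.
\item For a fixed $K$ and a family of layers with a common modulus $\mu$, one $t$ suffices. Compact boxes of affine parameters are mapped to compact boxes.
\item If the off-diagonal entries of $K_0$ are supported on a graph $G$ on the coordinates, the target graph can be taken to be $G$. Then $\widetilde\Phi-t\Phi$ is a sum of vertex and edge terms of $G$, so sparse local energies remain sparse and local.
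\end{enumerate}
\end{Corollary}

\begin{Remark}[Directed and vector-valued layers]
Vector-valued layers belong to $\SFFN$. The directed Laplacians $D_{\mathrm{dir}}^\dagger\widehat WD_{\mathrm{dir}}$ of \cite{PT} are positive semidefinite, so Proposition~\ref{prop:exchange} applies to their layers as well. An orientable operator has, by definition, the form $R^{-1}\Delta(w)R$ with $R$ positive diagonal. The substitution $\phi=R\psi$ makes its equation undirected, and $R$ and $R^{-1}$ are absorbed in the adjacent affine maps.
\end{Remark}

\begin{Remark}[Scope]\label{rem:scope}
As in the definitions of \cite{PT}, the potentials of the four equivalent classes need not be separable. Separability is an extra hypothesis of the parameter count in \cite[Corollary~5]{PT}. Our conversion can add quadratic edge terms to a potential, and we make no claim that the four separable subclasses coincide.
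\end{Remark}

\section{Identification of the Common Hypothesis Class}\label{sec:class}

Theorem~\ref{thm:main} does not depend on this section. Here we treat two variants from Appendix~D of \cite{PT}, where resolvent networks are defined without the quadratic-plus-convex restriction and the supra-graph is posed as a joint minimization.

\begin{Definition}[Monotone and variational variants]\label{def:variants}
The class $\MON$ consists of the networks \eqref{eq:net} with each $S_{h_\ell}$ replaced by $(I+M_\ell)^{-1}$, where $M_\ell$ is any maximal monotone operator. A member of $\VAR$ has the data of a member of $\FFGN$. It minimizes
\[
\mathcal E_x(\psi^1,\dots,\psi^L)=\sum_{\ell=1}^L\Big(Q_{\Delta(w_\ell)}(\psi^\ell)+\Phi_\ell(\psi^\ell)-\langle B_\ell q_\ell+d_\ell,\psi^\ell\rangle\Big),
\]
where $q_1=x$ and $q_{\ell+1}=A_\ell\psi^\ell+c_\ell$, and outputs $A_L\psi^L+c_L$. We require $\mathcal E_0$ to be strongly convex. This is the strong monotonicity that \cite{PT} invokes for existence and uniqueness.
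\end{Definition}

\begin{Proposition}[A Lipschitz map as one proximal layer; cf.\ \cite{ALM,MFS}]\label{prop:lift}
Let $T:\C^{n_0}\to\C^m$ be $1$-Lipschitz. Then
\[
\Phi_T(a,b):=\sup_{z\in\C^{n_0}}\Big\{\langle z,a\rangle-\langle T(z),b\rangle-\tfrac12\|z\|^2+\tfrac12\|T(z)\|^2\Big\}
\]
is proper, closed, and convex, and $(I+\partial\Phi_T)^{-1}(2x,0)=(x,T(x))$ for every $x$.
\end{Proposition}

\begin{Theorem}[The common class]\label{thm:lip}
Under \textbf{U1}, each of $\RES$, $\FFGN$, $\SGN$, $\SFFN$, $\VAR$, and $\MON$ represents exactly the globally Lipschitz maps $\C^{n_0}\to\C^m$. Under \textbf{U2}, each of the first five represents exactly the globally Lipschitz maps of class $C^k$. In both cases one layer of width $n_0+m$ suffices.
\end{Theorem}

\begin{Remark}[The two supra-graph formulations]\label{rem:two}
The same data can give different states in $\SGN$ and $\VAR$. Take two one-vertex layers with sources $x$ and $\psi^1$, and let $\Phi_1=\Phi_2=|\cdot|^2$. System \eqref{eq:supra} gives $(x/2,x/4)$, whereas $\mathcal E_x$ is minimized at $(2x/3,x/3)$.

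Moreover, strong convexity of $\mathcal E_0$ cannot be weakened to convexity with a unique minimizer. For $\Phi_1=\frac12|\cdot|^2+\frac14|\cdot|^4$ and $\Phi_2=\frac12|\cdot|^2$, we get $\mathcal E_0=\frac12|\psi^1-\psi^2|^2+\frac14|\psi^1|^4$. The minimizer of $\mathcal E_x$ then has $|\psi^2|=|x|^{1/3}$, which is not Lipschitz, so no layered network computes it.
\end{Remark}

\section{Discussion}

The equivalence \eqref{eq:main} holds because a layer does not determine how its energy is divided between the matrix and the potential. The original proof instead tries to match the matrices, by decoupling a connection Laplacian unitarily into scalar graph Laplacians. Holonomy is a known obstruction to this \cite{CZK}. On a triangle with unit weights and connection $-1$ on every edge, the Laplacian has eigenvalues $4,1,1$, while every scalar graph Laplacian is singular. The original proof also identifies the joint minimizer with the forward pass, which Remark~\ref{rem:two} rules out. The proofs given here use neither step.

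Theorem~\ref{thm:lip} shows the limits of the result. With free potentials, neither the graph nor the depth affects which maps are represented, so any representational effect of the graph must come from a restriction on the potentials. The optimization, penalty-limit, adjoint, and statistical results of \cite{PT} are separate statements, which we neither use nor reprove.

\appendix

\section*{Appendix overview}
The complete proof of \eqref{eq:main} consists of the first two proofs in Appendix~\ref{app:equiv}. Appendix~\ref{app:class} contains the extensions of Section~\ref{sec:class}.

\section{Proofs for Sections~\ref{sec:layers} and \ref{sec:equiv}: rescaling and represented equivalence}\label{app:equiv}

\paragraph{Proof traceability.}
Theorem~\ref{thm:main} and Corollary~\ref{cor:regime} rest on Proposition~\ref{prop:exchange}, which we prove first.

\subsection*{Proof of Proposition~\ref{prop:exchange}}
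We have
\[
\widetilde\Phi-Q_I=t\,(h-\mu Q_I)+Q_{(t\mu-1)I-K}.
\]
The first term is convex by hypothesis, and the second is convex because $t\mu-1\ge\|K\|$. So $\widetilde\Phi$ is $1$-strongly convex. Furthermore,
\[
Q_K(\psi)+\widetilde\Phi(\psi)-\langle tu,\psi\rangle=t\big(h(\psi)-\langle u,\psi\rangle\big).
\]
The left side is minimized at $(K+\partial\widetilde\Phi)^{-1}(tu)$, and the right side at $S_h(u)$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}
\emph{The layered classes.} Take a network in any of the four layered classes, and choose a target class among $\RES$, $\FFGN$, and $\SFFN$. Consider a layer of width $n$, with strongly convex energy $h=Q_{K_0}+\Phi$ and source $Bq+d$.

Let $K$ be any $n\times n$ matrix allowed in the target class. One always exists: if $\Delta$ is the Laplacian of a path on $n$ vertices, take $I+\Delta$, $\Delta$, or $I+\Delta$, respectively. Proposition~\ref{prop:exchange} gives
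\[
S_h(Bq+d)=(K+\partial\widetilde\Phi)^{-1}(tBq+td),\qquad \widetilde\Phi=t\Phi+Q_{tK_0-K}.
\]
The potential $\widetilde\Phi$ is strongly convex, and it lies in $\PP$ by \textbf{S2}. Hence the right side of the first equation is a layer of the target class. Replacing every layer in this way leaves all $\psi^\ell$ and $q_\ell$ in \eqref{eq:net} unchanged. Therefore
\[
\HH(\PROX)\subseteq\HH(\RES)=\HH(\FFGN)=\HH(\SFFN).
\]

\emph{The supra-graph.} The first line of \eqref{eq:supra} says that $\psi^\ell=(\Delta(w_\ell)+\partial\Phi_\ell)^{-1}(B_\ell q_\ell+d_\ell)$. Starting from $q_1=x$, the system thus determines $\psi^1,q_2,\psi^2,\dots,\psi^L$ in turn, by the recursion \eqref{eq:net}. Its unique solution is the forward pass of the graph network with the same data, so $\HH(\SGN)=\HH(\FFGN)$. \qed

\subsection*{Proof of Corollary~\ref{cor:regime}}
(1) Since $Q_K+\widetilde\Phi=th$, the new operator is $K+\partial\widetilde\Phi-tu=tF$. Its zeros are those of $F$, and its flow differs by a constant rescaling of time. If $\Phi$ is smooth, the Jacobian $K+\nabla^2\widetilde\Phi\succeq I$ is invertible, and the implicit function theorem gives smooth dependence on $K$.

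(2) The number $t=(1+\|K\|)/\mu$ serves the whole family. The only change to the affine parameters is $(B,d)\mapsto(tB,td)$.

(3) If $K$ is also supported on $G$ off the diagonal, then so is $tK_0-K$, and $\widetilde\Phi-t\Phi=Q_{tK_0-K}$. \qed

\section{Proofs for Section~\ref{sec:class}: Lipschitz maps}\label{app:class}

\paragraph{Proof traceability.}
We verify Proposition~\ref{prop:lift} directly and combine it with Proposition~\ref{prop:exchange} to obtain Theorem~\ref{thm:lip}. Under \textbf{U2}, a mollifier takes the place of Proposition~\ref{prop:lift}.

\subsection*{Proof of Proposition~\ref{prop:lift}}
Let $\alpha_z(a,b)$ be the expression in braces. It is affine in $(a,b)$, so $\Phi_T=\sup_z\alpha_z$ is closed and convex. Completing squares gives
\[
\alpha_z(a,b)=\tfrac12\|a\|^2-\tfrac12\|b\|^2+\tfrac12\big(\|b-T(z)\|^2-\|a-z\|^2\big).
\]
At $(a,b)=(x,T(x))$ the last bracket is nonpositive, because $T$ is $1$-Lipschitz, and it vanishes for $z=x$. So $\Phi_T$ is finite at this point and agrees there with its affine minorant $\alpha_x$. The slope $(x,-T(x))$ of $\alpha_x$ therefore belongs to $\partial\Phi_T(x,T(x))$. Adding $(x,T(x))$ gives $(2x,0)\in(I+\partial\Phi_T)(x,T(x))$. \qed

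\subsection*{Proof of Theorem~\ref{thm:lip}}
\emph{Every represented map is Lipschitz.} If $N$ is $\mu$-strongly monotone, $u\in N\psi$, and $u'\in N\psi'$, then
\[
\mu\|\psi-\psi'\|^2\le\langle u-u',\psi-\psi'\rangle\le\|u-u'\|\,\|\psi-\psi'\|.
\]
So $N^{-1}$ is $\mu^{-1}$-Lipschitz. Every layered network, and hence every member of $\SGN$, is a composition of such inverses and affine maps. The same holds in $\VAR$: since $\mathcal E_x=\mathcal E_0-\langle B_1x,\psi^1\rangle$, the state is $S_{\mathcal E_0}(B_1x,0,\dots,0)$. Under \textbf{U2}, each operator $N$ in the first five classes is $C^k$ with derivative $\succeq\mu I$, so $N^{-1}$ is $C^k$ by the inverse function theorem.

\emph{The converse under \textbf{U1}.} Write a Lipschitz map as $f=\lambda T$, with $\lambda>0$ and $T$ $1$-Lipschitz. By Proposition~\ref{prop:lift}, $f$ is the composition of $x\mapsto(2x,0)$, the layer with energy $Q_I+\Phi_T$, and $(a,b)\mapsto\lambda b$. Proposition~\ref{prop:exchange} turns this into a one-layer network in $\RES\subseteq\MON$, in $\FFGN$, or in $\SFFN$. At depth one, the definitions of $\FFGN$, $\SGN$, and $\VAR$ coincide.

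\emph{The converse under \textbf{U2}.} In real coordinates, let $f:\R^p\to\R^r$ be Lipschitz and $C^k$. Choose $\rho\in C_c^\infty(\R^p)$ with $\int\rho=1$, and set
\[
g(x,y)=\sum_{j=1}^r y_j\int f_j(x+y_js)\,\rho(s)\,ds.
\]
Differentiate under the integral, use $y_j\nabla f_j(x+y_js)=\nabla_s[f_j(x+y_js)]$, and integrate by parts in $s$. This gives
\[
\nabla_xg=-\sum_j\int f_j(x+y_js)\,\nabla\rho(s)\,ds,\qquad
\partial_{y_j}g=\int f_j(x+y_js)\,\big(\rho(s)-\operatorname{div}(s\rho(s))\big)\,ds.
\]
Hence $\nabla g$ is Lipschitz and $C^k$, and $\nabla g(x,0)=(0,f(x))$.

For small $\varepsilon>0$, the function $\Theta=Q_I+\varepsilon g$ satisfies $\frac12I\preceq\nabla^2\Theta\preceq\frac32I$. So $\nabla\Theta$ is a $C^k$ diffeomorphism with inverse $S_\Theta$. The Legendre transform $h(v)=\langle v,S_\Theta(v)\rangle-\Theta(S_\Theta(v))$ has $\nabla h=S_\Theta$ by the chain rule. Thus $h$ is $C^{k+1}$, $\nabla^2h\succeq\frac23I$, and
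\[
S_h(x,0)=\nabla\Theta(x,0)=(x,\varepsilon f(x)).
\]
Proposition~\ref{prop:exchange} converts this layer as before, with the $C^{k+1}$ potential $th-Q_K$, and the readout $(a,b)\mapsto b/\varepsilon$ returns $f$. \qed

\end{document}
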